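# Targeted Maximum Likelihood Learning Stops in $d$ Steps or Never

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted maximum likelihood estimation (TMLE) is a loop that runs until the fitted fluctuation is zero. For a few parameters the loop is known to end after one or two updates. We ask how many updates a terminating loop can take, and for which parameters it terminates at all. For an analytic parameter of dimension $d$ we prove a *dichotomy* near the true distribution. Either TMLE always stops within $d$ updates, or, with probability tending to one, it never stops from a generic initial estimate. The bound $d$ is sharp. For scalar parameters we show that termination forces the fluctuation to use a *power link* $(1+ax)^{1/a}$. Unless $a\in\{1/2,1\}$, it also forces the parameter to be a function of a mean or of a Kullback–Leibler or Rényi-type functional of a marginal distribution. For $a=1/2$, the terminating parameters are exactly those with a variance-stabilizing transformation. For $a=1$ and classical von Mises functionals, only functions of an empirical likelihood multiplier terminate. Finally, an everywhere non-degenerate vector parameter is solved by one exponential tilt exactly when it is a function of $d$ means.

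## 1 Introduction

TMLE [1] removes the first-order bias of a plug-in estimator by repeatedly fitting a small submodel whose score is the influence function (IF). In familiar examples the second fit returns zero and the algorithm ends. In others it is stopped at a numerical tolerance [2]. The distinction matters for theory. Finitely many updates preserve the function class used to control the empirical process term, whereas infinitely many may not [3].

Li and Gan [4] examine this loop as an optimization method, with submodels generated by a link function. They list sufficient conditions for a single update to be enough, and leave a systematic characterization to future work. Other work avoids the question. One can show that a single update solves the estimating equation approximately [5]. One can also replace the submodel by the solution of a differential equation, the universal least favorable path [6], recently analyzed in detail for weighted treatment effects [7]. We know of no necessary condition for exact termination, and no bound on the length of a terminating run.

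The problem is related to information geometry. Gradient curves of canonical divergences are geodesics up to reparametrization [8, 9], a fact that underlies one-step descent methods [10]. Bravetti et al. [11] start from a function and construct a connection that straightens its gradient curves. We need the converse in which the connection is fixed and all such functions are to be found.

**Our contributions.**

- **Termination Dichotomy.** With any analytic submodel, TMLE stops within $d$ updates or generically never stops. Some parameters need exactly $d$ updates (Theorem 1).
- **Rigidity of the Link.** For a scalar parameter, only power links can terminate. We give a necessary and sufficient identity for the IF (Theorem 2).
- **Rigidity of the Parameter.** We solve this identity for every power link except the linear one, and for the linear one under a compactness condition (Theorem 3).
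- **One-step Converse.** We characterize one-update termination for vector parameters under exponential tilting and under clever-covariate regression (Theorem 4).

## 2 Preliminaries on Analytic Parameters

**Notation.** Let $\mathcal O$ be a compact metric space, possibly finite, and let $\nu$ be a finite Borel measure with full support. Let $C$ be the space of continuous real functions on $\mathcal O$ with the supremum norm. The model $\mathcal M$ consists of all strictly positive densities in $C$. We write $P$ for the law with density $p$, and $Qg=\int g\,dQ$. The observations are i.i.d. from $p_0\in\mathcal M$, with empirical measure $\mathbb P_n$. Probability measures carry the weak topology.

The parameter $\Psi:\mathcal N\to\mathbb R^d$ is defined on a connected open set $\mathcal N\subset\mathcal M$ containing $p_0$. The following assumptions hold throughout.

**Assumption 1** (Analyticity). *There is a real-analytic map $D:\mathcal N\to C^d$ with $PD(p)=0$ and $\Psi'(p)[h]=\int D(p)h\,d\nu$ whenever $\int h\,d\nu=0$.*

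**Assumption 2** (Non-degeneracy). *The matrix $\Sigma(p)=P[D(p)D(p)^\top]$ is invertible at $p=p_0$.*

Assumption 1 covers analytic functions of moments, V-functionals with continuous kernels, and integrals such as $\int p^2\,d\nu$ and $\int p\log p\,d\nu$.

## 3 Warm-up: Counting TMLE Updates

**Definition 1** (Submodel). *A submodel is an analytic map $(p,\epsilon)\mapsto p(\epsilon)\in\mathcal N$, defined near $\mathcal N\times\{0\}$ in $\mathcal N\times\mathbb R^d$, with $p(0)=p$. Its score $\sigma(p,\epsilon)=\nabla_\epsilon\log p(\epsilon)$ must satisfy $\sigma(p,0)=D(p)$.*

**Example 1** (Link Submodels). A *link* is a function $f$, analytic near zero, with $f(0)=f'(0)=1$. It generates the submodel
$$p(\epsilon)\propto f\big(\epsilon^\top D(p)\big)\,p .$$
The three submodels in [4] use the linear link $1+x$, the exponential link $e^x$, and the logistic link $2/(1+e^{-2x})$. The *power links* are $f_a(x)=(1+ax)^{1/a}$, with $f_0(x)=e^x$.

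We allow any probability measure $Q$ in place of $\mathbb P_n$. From $p^0=p$, the algorithm computes
$$\epsilon^k=\arg\max_{|\epsilon|\le\delta}Q\log p^k(\epsilon),\qquad p^{k+1}=p^k(\epsilon^k).\tag{1}$$
We work in the regime of a large sample and a uniformly consistent initial estimate.

**Lemma 1** (Local Regime). *There are $\delta>0$, an open ball $U$ around $p_0$, and a convex open neighborhood $W$ of $P_0$ with the following properties for $(p,Q)\in U\times W$.*

*(i) Every objective in (1) is strictly concave with an interior maximizer, and $|QD(p^{k+1})|\le\frac12|QD(p^k)|$.*

*(ii) Each $\epsilon^k$ and $p^k$ is continuous in $(p,Q)$, analytic in $p$, and analytic along segments in $U\times W$.*

*(iii) The map $p\mapsto QD(p)$ has a zero in $U$ at which its derivative is onto.*

For the three submodels of [4], the maximizer in (1) is the global one (Appendix A.2). By (i), $\epsilon^k=0$ exactly when $QD(p^k)=0$.

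**Definition 2** (Termination). *Let $\tau(p,Q)=\inf\{k:QD(p^k)=0\}$ be the number of nonzero updates. TMLE terminates in $K$ updates if $\tau\le K$ on $U\times W$. It terminates if this holds for some $K$.*

By Lemma 1(ii), it suffices to check $\tau\le K$ at the pairs $(p,\mathbb P_n)$ in any nonempty open subset of $U\times W$. So the definition concerns actual samples and does not depend on the choice of neighborhoods.

**Lemma 2** (One-update Criterion). *TMLE terminates in one update if and only if, for all $(p,\epsilon)$ near $(p_0,0)$ and all $j$,*
$$D_j(p(\epsilon))\in\operatorname{span}\{\sigma_1(p,\epsilon),\dots,\sigma_d(p,\epsilon)\}.\tag{2}$$

The defining property in [6], and the line-integral condition in [4, Theorem 5(ii)], correspond to (2) with constant coefficients.

## 4 Main Results

### 4.1 How long can a terminating run be?

**Theorem 1** ($d$ Steps or Never). *Consider any submodel.*

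*(i) For each $Q\in W$, either $\tau(p,Q)\le d$ for every $p\in U$, or $\tau(p,Q)=\infty$ for every $p$ outside a meagre subset of $U$. If $\mathcal O$ is finite, that subset also has Lebesgue measure zero.*

*(ii) Either TMLE terminates in $d$ updates, or the second alternative in (i) holds for $Q=\mathbb P_n$ with probability tending to one.*

*(iii) For every $d$ there is a polynomial parameter for which exponential TMLE terminates in $d$ updates but not in $d-1$.*

For a scalar parameter, therefore, a second update cannot generically finish what the first left unfinished. The exceptional set in (i) depends on the sample. It contains, for instance, every initial estimate that already solves the estimating equation.

### 4.2 Scalar parameters

In this subsection $d=1$, and we assume that $D(p)$ takes at least four distinct values for some $p\in\mathcal N$. This is automatic if $\mathcal O$ is connected. The efficiency bound $\Sigma(p)=PD(p)^2$ is itself a parameter, and we write $D_\Sigma$ for its IF.

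**Theorem 2** (Only Power Links Terminate). *Let $f$ be a link and put $a=1-f''(0)$. TMLE terminates if and only if $f=f_a$ near zero and*
$$D_\Sigma(p)+(2a-1)D(p)^2\in\operatorname{span}\{1,D(p)\}\quad\text{whenever }D(p)\neq0.\tag{3}$$

Condition (3) can hold for at most one $a$. Thus each parameter has at most one terminating link, and the logistic link never terminates.

We next solve (3). We say that one parameter is *a function of* another if it is obtained from the other by a differentiable transformation on some nonempty open subset of $\mathcal N$. For a sub-$\sigma$-field $\mathcal G$ and a reference density $p_*\in\mathcal M$, let
$$r=\mathbb E_{P_*}[\,p/p_*\mid\mathcal G\,]$$
be the likelihood ratio of the $\mathcal G$-marginals. For $y\in C$ taking both signs, let $\kappa_y(p)$ be the root, where it exists, of
$$P\Big[\frac{y}{1+\kappa y}\Big]=0,\qquad 1+\kappa y>0 .$$
This is the population Lagrange multiplier of empirical likelihood [12].

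**Theorem 3** (Classification). *Use the link $f_a$.*

*(i) Let $a\notin\{1/2,1\}$. TMLE terminates if and only if $\Psi$ is a function of*
$$\Phi(p)=\begin{cases}P_*[g\,r^{1-a}],&a\ne0,\\ Pg+b\,P\log r,&a=0,\end{cases}\tag{4}$$
*for some $\mathcal G$, $p_*$, bounded $\mathcal G$-measurable $g$, and $b\in\mathbb R$.*

*(ii) Let $a=1/2$. TMLE terminates if and only if $\Sigma$ is a function of $\Psi$.*

*(iii) Let $a=1$. Suppose that $\mathcal O$ is connected and that $D'(p)$ is a compact operator for every $p$. TMLE terminates if and only if $\Psi$ is a function of some $\kappa_y$.*

**Remark 1.** The curves generated by $f_a$ are Amari's $\alpha$-geodesics, with $\alpha=1-2a$. Given Theorem 2, sufficiency in (i) is a version of the geodesic property of divergences [8, 9]. Part (ii) is the classical description of functions with geodesic gradient curves in a Riemannian metric (cf. [13]). The main work lies in necessity in (i) and (iii).

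**Example 2** (Terminating Pairs). Suppose the assumptions of this subsection hold. Shannon entropy terminates under $e^x$. The integrated squared density $\int p^2\,d\nu$ terminates under $1/(1-x)$ and under no other link. For continuous $g_1,\dots,g_J$ orthonormal in $L^2(\nu)$, the parameter $\Psi=\sum_j(\int g_j\sqrt p\,d\nu)^2$ has $\Sigma=\Psi(1-\Psi)$, so it terminates under $(1+x/2)^2$.

Compactness of $D'$ holds for analytic functions of finitely many V-functionals with continuous kernels. For such parameters we obtain a complete answer for the standard submodels.

**Corollary 1.** *Let $\mathcal O$ be connected and $D'(p)$ compact for every $p$. The exponential submodel terminates exactly for functions of a mean $Pg$. The linear submodel terminates exactly for functions of some $\kappa_y$. The logistic submodel never terminates.*

Means and multipliers have flat level sets, so the second derivative of a function of either vanishes on $\ker\Psi'$. This fails for the variance on $[0,1]$. It also fails for the integrated squared distribution function used in the experiments of [4]. Neither terminates under any of the three submodels.

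### 4.3 One-step property for vector parameters

**Theorem 4** (One-step Converse).

*(i) Suppose $\mathcal N=\mathcal M$ and $\Sigma(p)$ is invertible for every $p$. Exponential TMLE terminates in one update if and only if $\Psi(p)=h(Pg_1,\dots,Pg_d)$ on all of $\mathcal M$, for some $h$ and $g_1,\dots,g_d\in C$.*

*(ii) Consider instead a binary outcome $Y$, a covariate in $\mathcal O$, and regression functions $\mu_\theta=\operatorname{expit}\theta$ with $\theta\in C$. Fix a covariate law $\pi$ with full support. Let the parameter have derivative $\Psi'(\mu_\theta)[u]=\int H(\theta)u\,d\pi$, where the clever covariate $H:C\to C^d$ is continuously differentiable and has linearly independent components at every $\theta$. The following are equivalent:*

- *For every $\theta$ and every sample, the logistic maximum likelihood fit $\theta'=\theta+\epsilon^\top H(\theta)$, when it exists, solves $\mathbb P_n[H(\theta')(Y-\mu_{\theta'})]=0$.*
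- *$\Psi(\mu)$ depends only on $d$ fixed linear functionals $\int g_j\mu\,d\pi$, with $g_j\in C$.*

The usual one-step argument notes that the clever covariate does not change when the regression is updated [1, 2]. Part (ii) shows that, up to a change of basis, this is the only possible mechanism in this setting.

## 5 Proof Overview

*Proof Sketch of Theorem 1.* If $K$ updates always suffice, the $K$-th iterate retracts onto the solution manifold. Its fibers have dimension $d$, and the update acts nilpotently on them. The kernels of its iterates form a chain of prime ideals, which can grow at most $d$ times. A higher-order delta method shows that random samples avoid the exceptional equations. □

*Proof Sketch of Theorem 2.* Differentiating (2) shows that all values of the IF obey one Riccati equation along a gradient curve. Its solutions trace a power-link submodel. Any other link would make those values roots of a trinomial with at most three real roots. □

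*Proof Sketch of Theorem 3.* The second derivative of $\Psi$ is symmetric at every point of a submodel. This makes an associated operator commute with the compression of
$$1+(2a-1)tD+\tfrac12(2a-1)(a-1)t^2D^2+\cdots .$$
The two exceptional links are the roots of the quadratic coefficient. For all other links, commutation determines the operator in terms of a conditional expectation, and we integrate. □

*Proof Sketch of Theorem 4.* One-update termination partitions the log-densities into complete affine subspaces. Symmetry gives their transverse variation a real spectrum. Completeness excludes a nonzero real spectral value, so the subspaces are parallel. □

## 6 Discussions

Exact termination is a rigid property of the parameter and the submodel together. Its failure does not make TMLE impractical, since the estimating equation is still solved at a geometric rate in the local regime. It means that a tolerance is an essential part of the estimator's definition.

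Two classifications remain open. For the linear link, (3) is an exact criterion, but we have not listed its solutions outside the setting of Theorem 3(iii). Further solutions exist, such as $\int g\log p\,d\nu$. We also do not classify the vector parameters that need between $2$ and $d$ updates. Unbounded IFs, and non-analytic parameters beyond Theorem 4(ii), are outside our framework.

# Appendix

Appendix A fixes notation and proves the preliminary lemmas. Appendices B through E prove Theorems 1 through 4. Corollary 1 is proved in Appendix D.

## A Proof Preliminaries

### A.1 Notation

The zero set of an analytic map on a connected open subset of a Banach space is either the whole set or nowhere dense. In the latter case it is Lebesgue-null if the dimension is finite. Linear dependence of finitely many analytic $C$-valued maps means that determinants of point evaluations vanish. It therefore extends from any nonempty open subset to the whole connected domain.

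We often write $p\propto e^\theta$ and regard $D$ as a function of $\theta\in C$. For a scalar parameter, or one component of a vector parameter, let $S=D'(\theta)$. This is a bounded operator on $C$ with $S1=0$, and
$$P[Sv]=-P[Dv],\qquad \operatorname{Cov}_P(Sv,v')=\operatorname{Cov}_P(v,Sv').\tag{5}$$
The first identity is the derivative of $PD=0$. The second is the symmetry of $\Psi''(p)$ in the directions $p(v-Pv)$ and $p(v'-Pv')$.

When $d=1$ and $D\ne0$, put $E=\operatorname{span}\{1,D\}$. Let $\Pi$ be the $L^2(P)$ projection onto $E^\perp$, and let $N=\Pi C$. We write $\equiv$ for equality modulo $E$, and $M_F$ for multiplication by $F$. Symmetry of operators refers to $L^2(P)$ unless stated otherwise.

### A.2 Proof of Lemma 1

Let $\lambda_0$ be the least eigenvalue of $\Sigma(p_0)$. Both $\sigma(p,\epsilon)$ and $D(p(\epsilon))$ have mean zero under $p(\epsilon)$. Differentiating these identities shows that
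$$Q\nabla_\epsilon\sigma(p,\epsilon)\quad\text{and}\quad Q\nabla_\epsilon D(p(\epsilon))$$
both equal $-\Sigma(p_0)$ at $(p,Q,\epsilon)=(p_0,P_0,0)$. By joint continuity, both are within $\lambda_0/5$ of that matrix for $(p,Q)$ in a neighborhood $U_1\times W_1$ and $|\epsilon|\le\delta$. We may also assume $\|p(\epsilon)-p\|_\infty\le L|\epsilon|$ there.

Put $m=QD(p)$. The objective is $(4\lambda_0/5)$-strongly concave and has gradient $m$ at zero. If $|m|<4\lambda_0\delta/5$, its maximizer is interior and satisfies $|\epsilon|\le5|m|/(4\lambda_0)$. At this maximizer,
$$|QD(p(\epsilon))|=|Q[D(p(\epsilon))-\sigma(p,\epsilon)]|\le\tfrac25\lambda_0|\epsilon|\le\tfrac12|m|.$$
The total displacement is thus at most $5L|m|/(2\lambda_0)$. Choose $U$ and $W$ so small that all iterates stay in $U_1$. This proves (i).

Continuity in (ii) follows from uniqueness of the maximizer. Analyticity follows from the implicit function theorem, with $Q$ regarded as an element of $C^*$. For (iii), shrink $W$ so that the iterates from $p_0$ converge to a point of $U$. That point is a zero, and $Q\nabla_\epsilon D(p(\epsilon))$ is invertible there. □

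For the linear and exponential links, concavity makes this maximizer global. For the logistic link,
$$Q\log f(\epsilon^\top D)\le\log2-2Q(\epsilon^\top D)_-,\qquad Pf(\epsilon^\top D)\ge P(\epsilon^\top D\ge0).$$
Hence the log-likelihood tends to $-\infty$ as $|\epsilon|\to\infty$, uniformly near $(p_0,P_0)$. Its only maximizer at $(p_0,P_0)$ is zero, so nearby global maximizers satisfy $|\epsilon|\le\delta$.

### A.3 Proof of Lemma 2

If (2) holds, the score equation $Q\sigma(p,\epsilon)=0$ gives $QD(p(\epsilon))=0$.

Conversely, let $k$ be the residual of $D_j(p(\epsilon))$ after projection on the scores in $L^2(p(\epsilon)\,d\nu)$. It has mean zero. For small $t\ne0$, the measure $Q$ with density $(1+tk)p(\epsilon)$ lies in $W$ and satisfies $Q\sigma(p,\epsilon)=0$. So the update from $p$ is $\epsilon$. Termination gives
$$0=QD_j(p(\epsilon))=t\int k^2p(\epsilon)\,d\nu,$$
and hence $k=0$. □

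### A.4 Symmetric operators

The next lemma follows from a classical argument of Krein and Lax [14].

**Lemma 3.** *Let $N\subset C$ be a closed subspace. Let $B$ be a bounded operator on $N$, symmetric in $L^2(\omega)$ for a finite measure $\omega$ with full support. If $I+tB$ is invertible on $N$ for every real $t$, then $B=0$.*

*Proof.* For $\|v\|_2=1$, repeated use of Cauchy–Schwarz gives
$$\|Bv\|_2^{2^k}\le\|B^{2^k}v\|_2\le\omega(\mathcal O)^{1/2}\|B\|^{2^k}\|v\|_\infty .$$
Taking roots shows that $B$ is $L^2$-bounded. The same applies to each symmetric operator $(I+tB)^{-1}$. So $B$ extends to a self-adjoint operator on the $L^2$ closure of $N$ with no nonzero spectral value. Such an operator is zero. □

## B Proof of Theorem 1

### B.1 Part (i)

Fix $Q$. Let $T$ be the update map and $m(p)=QD(p)$. If no $m\circ T^K$ vanishes identically on $U$, the union of their zero sets is the required exceptional set. Suppose instead that $m\circ T^K=0$ on $U$ for some $K$. We may take $K\ge d$.

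Let $z$ be the zero from Lemma 1(iii). Near $z$, the set $Z=m^{-1}(0)$ is an analytic submanifold of codimension $d$, fixed pointwise by $T$. The map $R=T^K$ retracts a neighborhood of $z$ onto $Z$, so $R'(z)$ is a projection onto $\ker m'(z)$. It follows that $(m,R)$ is a local analytic diffeomorphism into $\mathbb R^d\times Z$. Since $R\circ T=T\circ R=R$, in these coordinates
$$T(x,y)=(G_y(x),y),\qquad G_y(0)=0,\qquad G_y^K=0 .$$

We now use a dimension argument familiar for nilpotent polynomial maps (cf. [15]). Fix $y$. In the formal power series ring $\mathbb R[[x_1,\dots,x_d]]$, let $I_k$ be the kernel of $\varphi\mapsto\varphi\circ G_y^k$. The ring is a domain, so $0=I_0\subset I_1\subset\cdots$ are prime ideals. Also
$$I_{k+1}=\{\varphi:\varphi\circ G_y\in I_k\},$$
so the chain is constant after its first equality. The ring has Krull dimension $d$, which allows at most $d$ strict inclusions. Hence $I_d=I_K$.

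Every coordinate $x_i$ lies in $I_K$, so $G_y^d$ has zero Taylor series. Thus $m\circ T^d=0$ near $z$, and then on all of $U$. □

### B.2 Part (ii)

Suppose $\tau(\bar p,\bar Q)>d$ for some $(\bar p,\bar Q)\in U\times W$. Start every run at $\bar p$, and let $F(Q)$ be a coordinate of $\epsilon^d$ with $F(\bar Q)\ne0$. Since $\mathbb P_n\to P_0$ almost surely, part (i) reduces the claim to
$$\Pr\{\mathbb P_n\in W,\ F(\mathbb P_n)=0\}\to0 .$$
The analytic function $t\mapsto F(P_0+t(\bar Q-P_0))$ vanishes to a finite order $j\ge0$ at zero. If $j=0$, continuity suffices. Assume $j\ge1$.

For a trial sequence $e=(\epsilon^0,\dots,\epsilon^d)$, form the corresponding iterates and stack their scores as $\phi_e=(\sigma(p^k,\epsilon^k))_{k=0}^d$. The actual sequence $e(Q)$ solves $Q\phi_e=0$. At $e_0=e(P_0)$, the Jacobian $P_0\nabla_e\phi_e$ is block triangular with invertible diagonal blocks.

Let $\xi(Q)$ be the finite vector $((Q-P_0)\partial^\alpha\phi_{e_0})_{|\alpha|\le j}$. Taylor's theorem gives a polynomial map $\mathcal P$ such that, uniformly in $Q$,
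$$Q\phi_{e_0+x}=\mathcal P(x,\xi(Q))+O(|x|^{j+1}).$$
Here $\mathcal P(0,0)=0$ and $\partial_x\mathcal P(0,0)$ is invertible. Let $X(\xi)$ be the local analytic solution of $\mathcal P=0$. As $Q\to P_0$, the vector $x=e(Q)-e_0$ tends to zero and satisfies $x=X(\xi(Q))+O(|x|^{j+1})$. Therefore $|x|=O(|\xi(Q)|)$, and
$$F(Q)=\chi(\xi(Q))+O(|\xi(Q)|^{j+1})\tag{6}$$
for an analytic function $\chi$ with $\chi(0)=0$.

Let $V$ be the span of the vectors $\xi(\delta_o)$, where $\delta_o$ is the point mass at $o\in\mathcal O$. It contains every $\xi(Q)$. Applying (6) along the segment to $\bar Q$ shows that $\chi|_V$ has a lowest nonzero homogeneous term $\chi_i$, of degree $1\le i\le j$.

By the central limit theorem, $\sqrt n\,\xi(\mathbb P_n)$ converges in law to a Gaussian vector $\zeta$ in $V$. This Gaussian is non-degenerate on $V$, because $o\mapsto\xi(\delta_o)$ is continuous and centered and $P_0$ has full support. By (6), $n^{i/2}F(\mathbb P_n)$ converges in law to $\chi_i(\zeta)$, which is almost surely nonzero. The portmanteau theorem completes the proof. □

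### B.3 Part (iii)

Take $\mathcal O=[-1,1]^{2d}$ with coordinates $x_j,y_j$. Set $\Psi_0=0$, $D_0=0$, and
$$\Psi_j(p)=Px_j+\Psi_{j-1}(p)\,Py_j,\qquad j=1,\dots,d.$$
Then $D_j=x_j+\Psi_{j-1}y_j-\Psi_j+(Py_j)D_{j-1}$. These functions are linearly independent. The recursion also defines $\Psi(Q)$, and $QD(p)=0$ is equivalent to $\Psi(p)=\Psi(Q)$.

The exponential update makes $P^{k+1}$ and $Q$ agree on each $x_j+\Psi_{j-1}(p^k)y_j$. So the errors $\Delta_j^k=\Psi_j(p^k)-\Psi_j(Q)$ satisfy
$$\Delta_j^{k+1}=\Delta_{j-1}^k\,(Q-P^{k+1})y_j+\Delta_{j-1}^{k+1}\,P^{k+1}y_j .$$
By induction, $\Delta_j^k=0$ for $k\ge j$, and
$$\Delta_d^{d-1}=\Delta_1^0\prod_{j=2}^d(Q-P^{j-1})y_j .$$

Choose $Q\in W$ with $\Psi(Q)=\Psi(p_0)$ and $Qy_j\ne P_0y_j$ for all $j$. This is possible because $1$, the $x_j+\Psi_{j-1}(p_0)y_j$, and the $y_j$ are linearly independent. Then $p_0$ is a fixed point of the update. For $p^0$ near $p_0$ with $P^0x_1\ne Qx_1$, the product above is nonzero by continuity. Hence $\tau(p^0,Q)=d$. □

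## C Proof of Theorem 2

By (5), the derivative of $\Sigma$ in the direction $v$ is $\operatorname{Cov}_P(D^2+2SD,v)$. Hence (3) is equivalent to
$$SD+aD^2\in E.\tag{7}$$
If (7) holds on a nonempty open set, it holds wherever $D\ne0$, by Appendix A.1. Analyticity also shows that $D$ takes at least four values on a dense open set.

**Lemma 4.** *Assume (7), and let $D=D(\theta)\ne0$. Up to additive constants and reparametrization, the solution of $\dot\vartheta=D(\vartheta)$ through $\theta$ is locally $\theta_t=\theta+\log f_a(tD)$. Moreover,*
$$D(\theta_t)=c\,\frac{D}{1+atD}+c_1,\tag{8}$$
*where $c$ and $c_1$ are analytic scalar functions of $(\theta,t)$ and $c=1$ at $t=0$.*

*Proof.* Along the solution, $Y=D(\vartheta)$ obeys $\dot Y=-aY^2+\alpha Y+\beta$, with scalar functions $\alpha,\beta$ of time. Solve
$$\dot t=c,\qquad\dot c=(\alpha-2ac_1)c,\qquad\dot c_1=-ac_1^2+\alpha c_1+\beta$$
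from $(t,c,c_1)=(0,1,0)$. Substitution shows that $cD/(1+atD)+c_1$ solves the same initial value problem as $Y$, so the two agree. Then $\dot\vartheta$ differs from the time derivative of $\theta_t$ by the scalar $c_1$. The time interval can be chosen locally uniformly in $\theta$. Evaluating (8) at two points where $D$ differs shows that $c$ and $c_1$ are analytic. □

*Sufficiency.* The score of the $f_a$ submodel is $D/(1+atD)$ minus its mean. So (8) gives (2).

*Necessity.* By Theorem 1, TMLE terminates in one update. Put $\ell=\log f$. Lemma 2 gives, near $p_0$,
$$D\big(\theta+\ell(\epsilon D)\big)=c(\epsilon)\,D\,\ell'(\epsilon D)+c_1(\epsilon),\qquad c(0)=1,\tag{9}$$
with analytic coefficients. Since $\ell''(0)=-a$, differentiation at zero gives (7).

Take $\theta$ near $\log p_0$ at which $D$ has at least four values. By (9), the curve $\theta+\ell(\epsilon D)$ is, modulo constants, a reparametrized solution of $\dot\vartheta=D(\vartheta)$. Lemma 4 therefore gives smooth scalar functions $t(\epsilon)$ and $b(\epsilon)$, vanishing at zero, with
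$$\log f(\epsilon D)=\log f_a(t(\epsilon)D)+b(\epsilon).$$
Suppose $f\ne f_a$. Then $\log f(x)-\log f_a(x)=\gamma x^k+O(x^{k+1})$ for some $k\ge3$ and $\gamma\ne0$. It follows that
$$\gamma\epsilon^kD^k+O(\epsilon^{k+1})=(t-\epsilon)\big(D+O(\epsilon)\big)+b .$$
Since $1$ and $D$ are independent, $t-\epsilon$ and $b$ are $O(\epsilon^k)$. Dividing by $\epsilon^k$ and letting $\epsilon\to0$ gives $D^k\in E$. But $x^k-\alpha x-\beta$ has at most three distinct real roots, since its second derivative has only one. This is a contradiction. □

## D Proof of Theorem 3

Part (ii) is immediate. For $a=1/2$, condition (3) says that the differential of $\Sigma$ is a multiple of the nonzero differential of $\Psi$.

### D.1 Sufficiency in (i) and (iii)

Work on an open set where the assumed representation holds and $D\ne0$. In each case $D=c\phi+c_1$ for scalar functions $c,c_1$ and an explicit $\phi$. Thus $SD\equiv c\,\phi'(\theta)[D]$.

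In (i), $D$ is $\mathcal G$-measurable and centered, so the derivative of $\log r$ in the direction $D$ is $D$. For $a\ne0$ we have $\phi=gr^{-a}$, and $SD\equiv-ac\phi D\equiv-aD^2$. For $a=0$ we have $\phi=g+b\log r$, and $SD\equiv cbD\equiv0$.

In (iii), $\phi=y/(1+\kappa_yy)$, $c_1=0$, and $\kappa_y'[v]=P[\phi v]/P\phi^2$. Hence $SD\equiv-c^2\phi^2=-D^2$. Each case gives (7). □

### D.2 A commutation identity

Assume (7) from now on, and work where $D\neq 0$. The operator $A=S+aM_D$ preserves $E$. On $N$, define
$$\bar A=\Pi A|_N,\qquad J_1=\Pi M_D|_N,\qquad J_2=\Pi M_{D^2}|_N .$$
All three are symmetric, by (5).

**Lemma 5.** *We have $(2a-1)[\bar A,J_1]=0$ and $(2a-1)(a-1)[\bar A,J_2]=0$.*

*Proof.* Fix a small $t\ne0$, and put $w=1+atD$ and $F=f_a(tD)$. Let $S_t,E_t,P_t$ denote $S,E,P$ at $\theta_t$. By (8), $E_t=w^{-1}E$.

The derivative of $\theta_t$ with respect to $\theta$ sends $v$ to $v+tSv/w=(v+tAv)/w$. Differentiating (8) with respect to $\theta$ therefore gives
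$$S_t\Big[\frac{v+tAv}{w}\Big]=c\,\frac{Sv}{w^2}\pmod{E_t}.$$
Let $A_t=S_t+acM_{D/w}$. It differs from $S_t+aM_{D(\theta_t)}$ by a multiple of the identity. So it preserves $E_t$, and its $L^2(P_t)$ bilinear form is symmetric on $E_t^\perp$. Adding $acD(v+tAv)/w^2$ to both sides yields
$$A_t\Big[\frac{v+tAv}{w}\Big]=c\,\frac{Av}{w}\pmod{E_t}.\tag{10}$$

Let $R_t=\Pi M_{w^2/F}|_N$. For $k\in N$, the function $\tilde k=wk/F$ is orthogonal to $E_t$ in $L^2(P_t)$. If $v=(I+t\bar A)^{-1}R_tk$, then $(v+tAv)/w=\tilde k$ modulo $E_t$. So (10) gives, for $k,k'\in N$,
$$P_t[\tilde k'A_t\tilde k]=\frac{c}{PF}\,P\big[k'\,\bar A(I+t\bar A)^{-1}R_tk\big].$$
The left side is symmetric in $k,k'$. The symmetric operators $\bar A(I+t\bar A)^{-1}$ and $R_t$ thus have a symmetric product, so they commute. Then $R_t$ commutes with $(I+t\bar A)^{-1}$, and hence with $\bar A$. Finally, compare coefficients using
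$$R_t=I+(2a-1)tJ_1+\tfrac12(2a-1)(a-1)t^2J_2+O(t^3).\qquad\square$$

The next lemma uses the conjugation device from Rosenblum's proof of Fuglede's theorem [16].

**Lemma 6.** *Let an operator $B_\theta$ on $C$ and a function $F_\theta\in C$ be differentiable in norm, with $[B_\theta,M_{F_\theta}]=0$ on an open set. Then $[B_\theta,M_{\dot F_\theta}]=0$ there, for every directional derivative $\dot F_\theta$.*

*Proof.* Differentiation gives $X:=[B,M_{\dot F}]=[M_F,\dot B]$. The first expression commutes with $M_F$. On the complexification of $C$, it follows that
$$M_{e^{itF}}\,\dot B\,M_{e^{-itF}}=\dot B+itX\qquad(t\in\mathbb R).$$
The left side has constant norm, so $X=0$. □

### D.3 Necessity in (i)

Let $a\notin\{1/2,1\}$. Work in a small ball around a density $p_*$, on which $D$ takes at least four values.

**Step 1: an operator that commutes with $M_D$.** Put $q=\Pi D^2\ne0$. For $k\in N$ we have $(I-\Pi)(Dk)=\Sigma^{-1}P[qk]\,D$. Therefore
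$$(J_2-J_1^2)k=\Sigma^{-1}P[qk]\,q .$$
By Lemma 5, $\bar A$ commutes with this rank-one operator. So $\bar Aq=\lambda q$, where $\lambda=P[q\bar Aq]/Pq^2$ is analytic in $\theta$.

The symmetric operator $B=\Pi(A-\lambda I)\Pi$ annihilates $1$, $D$ and $D^2$. Consequently $BM_D=B\,\Pi M_D\Pi$, and taking adjoints gives $M_DB=\Pi M_D\Pi\,B$. These are equal by Lemma 5. Thus $[B,M_D]=0$.

**Step 2: the conditional expectation.** By repeated use of Lemma 6, $B_\theta$ commutes with multiplication by every derivative of $D$ at $\theta$. By analyticity, it commutes with $M_{D(p')}$ for every $p'\in\mathcal N$.

Let $\mathcal G$ be the $\sigma$-field generated by all the $D(p')$. Since $B1=0$, the operator $B$ annihilates every polynomial in these functions. Such polynomials are dense in $L^2(\mathcal G,P)$, so symmetry gives $\mathbb E_P[Bv\mid\mathcal G]=0$ for all $v\in C$.

Because $A$ preserves $E$, we have $Sv\equiv(\lambda-aD)v+Bv$. Also, $Sv$ is $\mathcal G$-measurable, being a limit of difference quotients of $D$. Conditioning on $\mathcal G$ gives
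$$Sv=(\lambda-aD)\,\mathbb E_P[v\mid\mathcal G]+\alpha(v)D+\beta(v),\tag{11}$$
where $\alpha$ and $\beta$ are scalar one-forms.

**Step 3: integration.** Shift coordinates so that $p\propto p_*e^\theta$. The function $\rho=\mathbb E_{P_*}[e^\theta\mid\mathcal G]$ is a scalar multiple of $r$ and is analytic with values in $L^\infty(\nu)$. The form $\eta=\mathrm d\log\rho$ satisfies $\eta(v)=\mathbb E_P[v\mid\mathcal G]$. So (11) reads
$$\mathrm dD=(\lambda-aD)\eta+D\alpha+\beta .$$
In particular, $\alpha$ and $\beta$ are analytic. Take the exterior derivative and substitute for $\mathrm dD$. Using $\mathrm d\eta=0$ and $\eta\wedge\eta=0$, we obtain
$$\gamma\wedge\eta\equiv0,\qquad\gamma:=\mathrm d\lambda-\lambda\alpha-a\beta .$$
That is, $\gamma(v)\eta(v')-\gamma(v')\eta(v)\in E$ for all $v,v'$. Polynomials in $D$ span at least four dimensions. Given $v$, choose such a polynomial $v'$ outside $E+\mathbb R\eta(v)$. Then $\eta(v')=v'$, which forces $\gamma(v)=0$.

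Put $u=(\rho^a-1)/a$, or $u=\log\rho$ if $a=0$, and let $G=\rho^aD-\lambda u$. Since $\mathrm du=\rho^a\eta$ and $\gamma=0$, direct differentiation gives
$$\mathrm dG=G\alpha+\beta,\qquad\mathrm d\lambda=\lambda\alpha+a\beta .$$
Let $g_0=D(p_*)$ and $b=\lambda(p_*)$. Along a segment from $\theta=0$, solve $\dot c=\alpha(\dot\theta)c$ and $\dot c_1=\alpha(\dot\theta)c_1+\beta(\dot\theta)$ from $(c,c_1)=(1,0)$. By uniqueness, $G=cg_0+c_1$ and $\lambda=cb+ac_1$. Hence
$$D=c\,\rho^{-a}(g_0+bu)+c_1,\qquad c>0 .$$
If $a\ne0$, then $D$ is proportional, modulo constants, to $gr^{-a}$ with $g=g_0-b/a$. If $a=0$, it is proportional, modulo constants, to $g+b\log r$ with $g=g_0$. So $\Psi$ and the parameter $\Phi$ in (4) have proportional nonzero differentials near $p_*$. Therefore $\Psi$ is a function of $\Phi$. □

### D.4 Necessity in (iii)

Now $a=1$. By Lemma 5, the compact symmetric operator $\bar S=\Pi S|_N=\bar A-J_1$ commutes with $J_1$. We show that $\bar S=0$.

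Fix a countable dense set $\{o_i\}\subset\mathcal O$. Call $p$ *generic* if $D(p)(o_i)=D(p)(o_j)$ only for pairs at which this equality holds throughout $\mathcal N$. Generic densities are dense by Baire's theorem. By continuity, it suffices to treat a generic $p$ with $D(p)\neq0$.

Suppose $\bar S\ne0$. By Lemma 3 and the Fredholm alternative, $\bar S$ has a nonzero real eigenvalue with a finite-dimensional eigenspace. That space is invariant under the symmetric operator $J_1$, so it contains some $k\ne0$ with $J_1k=zk$. Thus $(D-z)k\in E$, which we write as
$$(D-z)(k-c_1)=c_2 .$$
If $c_2\ne0$, then $D-z$ has constant sign, by connectedness. So $k$ is a strictly monotone function of $D$, which contradicts $\operatorname{Cov}_P(k,D)=0$. Hence $c_2=0$, and $k=c_1$ on $\{D\ne z\}$.

If $o_i$ and $o_j$ lie in the interior of $\{D=z\}$, genericity makes every $D(p')$, and hence every $Sv$, agree at these points. Since $k$ lies in the range of $\bar S$, it is constant on that interior. So $k$ takes at most two values on a dense set. Continuity and connectedness make it constant, and $Pk=0$ makes it zero. This contradiction proves $\bar S=0$.

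Together with (7), this gives
$$Sv=-\Sigma^{-1}P[Dv]\,D^2+\alpha(v)D+\beta(v).$$
Taking expectations and using (5) shows that $\beta=0$. Along a short segment from $\log p_0$, we therefore have $\dot D=\alpha D-\zeta D^2$ with scalar coefficients $\alpha,\zeta$. With $y=D(p_0)$, the solution is
$$D=\frac{c\,y}{1+\kappa y},\qquad\dot c=\alpha c,\quad\dot\kappa=\zeta c,\quad(c,\kappa)(0)=(1,0).$$
Now $PD=0$ identifies $\kappa$ with $\kappa_y(p)$. So $D$ is proportional to the IF of $\kappa_y$ near $p_0$. □

### D.5 Proof of Corollary 1

The linear case is Theorem 3(iii). The logistic link is $1+\tanh x$, which has $a=1$ but differs from $f_1$. For the exponential link, (11) shows that $S-\lambda I$ maps the infinite-dimensional space of polynomials in $D$ into $E$. Its kernel is therefore infinite-dimensional, and compactness of $S$ forces $\lambda=0$. So $b=0$ in Step 3 above, and $\Psi$ is a function of $Pg_0$. The converse is Theorem 3(i). □

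## E Proof of Theorem 4

The following lemma adapts the standard fact that the splitting tensor of a complete totally geodesic foliation of Euclidean space has no nonzero real eigenvalue (cf. [17]).

**Lemma 7.** *Let $H:C\to C^m$ be continuously differentiable, with linearly independent components spanning $E(\theta)$. Suppose that:*

*(a) $E(\theta+e)=E(\theta)$ for all $\theta\in C$ and $e\in E(\theta)$;*

*(b) for each $\theta$ there is a finite measure $\omega$ with full support such that every form $\int v'\,H_j'(\theta)[v]\,d\omega$ is symmetric on the $L^2(\omega)$ orthogonal complement of $E(\theta)$ in $C$.*

*Then $E(\theta)$ does not depend on $\theta$.*

*Proof.* For $\xi\in\mathbb R^m$, write $S_\xi=\xi^\top H'(\theta)$ and $\theta'=\theta+\xi^\top H(\theta)$. By (a),
$$H(\theta')=\Gamma(\theta,\xi)H(\theta)\tag{12}$$
for an invertible, continuously differentiable matrix $\Gamma$. Differentiating in $\xi$ at zero shows that each $S_\xi$ preserves $E=E(\theta)$. So it acts on $C/E$.

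Put $\eta=\Gamma^{-\top}\xi$ and $S'_\eta=\eta^\top H'(\theta')$. Differentiate (12) in $\theta$ and then multiply by $\eta^\top$. On $C/E$ this gives $S'_\eta(I+S_\xi)=S_\xi$, that is,
$$(I-S'_\eta)(I+S_\xi)=I .$$
Since $\theta=\theta'-\eta^\top H(\theta')$, exchanging the two points gives the identity with the factors reversed. Thus $I+S_\xi$ is invertible for every $\xi$.

Identify $C/E$ with the complement in (b). Since $S_{t\xi}=tS_\xi$, Lemma 3 gives $S_\xi=0$ on $C/E$. So along any line, $\dot H=\Lambda H$ for a continuous matrix function $\Lambda$. This linear equation preserves the span of the components. □

*Proof of (i).* Take $H=(1,D_1,\dots,D_d)$. If TMLE terminates in one update, Lemma 2 gives $D_j(\theta+\epsilon^\top D(\theta))\in E(\theta)$ locally. Analyticity extends this to all $(\theta,\epsilon)$, and equality of dimensions gives (a). Condition (b) is (5), with $\omega=P$. Hence $E(\theta)=\operatorname{span}\{1,g_1,\dots,g_d\}$ for fixed $g_j$.

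If $Pg_j=P'g_j$ for all $j$, the derivative of $\Psi$ vanishes along the segment from $p$ to $p'$. So $\Psi(p)=\Psi(p')$, which is the claimed representation.

Conversely, that representation places every $D_j(p)$ in $\operatorname{span}\{1,g_1,\dots,g_d\}$. By non-degeneracy this span equals $E(\theta)$, and (2) follows. □

*Proof of (ii).* Assume the first statement. Fix $\theta$ and $\epsilon$, and let $\theta'=\theta+\epsilon^\top H(\theta)$. Let $k$ be the $L^2(\pi)$ residual of $H_j(\theta')$ after projection on the components of $H(\theta)$. For small $t\ne0$, let $Q$ have covariate law $\pi$ and regression function $\mu_{\theta'}+tk$.

Under $Q$, the logistic log-likelihood has the non-degenerate maximizer $\epsilon$. For empirical measures converging to $Q$, the maximizers therefore exist eventually and converge to $\epsilon$. Passing to the limit gives
$$0=Q[H_j(\theta')(Y-\mu_{\theta'})]=t\int k^2\,d\pi .$$
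So $k=0$, and (a) holds. Symmetry of $\Psi''(\mu_\theta)$ gives (b), with $d\omega=\mu_\theta(1-\mu_\theta)\,d\pi$.

By Lemma 7, the span of $H$ has a fixed basis $g_1,\dots,g_d$. Integrating along segments of regression functions shows that $\Psi$ depends only on the $\int g_j\mu\,d\pi$.

Conversely, such dependence makes the span of $H$ constant. The logistic score equation is then equivalent to the required estimating equation. □
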